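\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[definition]{Remark}

\begin{document}

\title{Metric subregularity of the convex subdifferential\\ without a variational principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arag\'on Artacho and Geoffroy proved that the subdifferential of a lower semicontinuous convex function on a Banach space is metrically subregular exactly when the function satisfies a quadratic growth condition. We give a short proof whose only tools are a telescoping sum and the separation of two convex sets. It uses neither Ekeland's principle nor subdifferential calculus. From subregularity with constant $\kappa$ it leads directly to the optimal growth constant $1/(2\kappa)$, whereas the original proof gives the constants below $1/(4\kappa)$. We also deduce the version for strong subregularity, and we show that the theorem fails in every incomplete normed space.
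\end{abstract}

\noindent{\bf Keywords:} Convex subdifferential, metric subregularity, quadratic growth, error bound, completeness
\smallskip

\noindent{\bf AMS Subject Classification:} 49J52, 49J53.

\section{Introduction and preliminaries}

In~\cite[Th.~2.1]{AG14} Arag\'on Artacho and Geoffroy showed, for convex functions on a Banach space, that metric subregularity of the subdifferential is equivalent to quadratic growth away from the solution set. They had treated Hilbert spaces in~\cite{AG08}; see also the related earlier work~\cite{ZT95}. The hard implication goes from subregularity, with constant $\kappa$, to growth. Their proof applies Ekeland's variational principle~\cite{E74} with a suitably tuned radius, and then the subdifferential sum rule. Two further estimates show that the resulting point is far enough from the solution set and close enough to the reference point. This gives every growth constant $c<1/(4\kappa)$. It is the shortest earlier argument for Banach spaces that we know of, and it is the one used in the monograph~\cite[Sect.~28.2]{CV}.

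Later, Drusvyatskiy, Mordukhovich and Nghia~\cite[Th.~3.1]{DMN14} reached every $c<1/(2\kappa)$, in Asplund spaces and without convexity. They subtract a multiple of the squared distance from the function and repeat the argument inductively. Drusvyatskiy and Ioffe~\cite[Th.~4.3 and~4.5]{DI15} shortened this induction and carried it over to Banach spaces. Az\'e and Corvellec~\cite{AC14} took another route, combining the variational principle with a change of metric. The endpoint $c=1/(2\kappa)$ is stated, for sublevel sets in $\R^n$, in~\cite[Th.~3.3]{DL18}.

Our contribution is a simpler proof; we claim neither the theorem nor the constant as new. The proof rests on two choices. First, we add to the solution set the complement of the ball on which subregularity is assumed. The hypothesis then holds on the whole space, so no point ever has to be located. Second, we descend with a norm penalty whose weight is proportional to the current distance to this enlarged set. A single chain of inequalities, \eqref{eq:chain} below, then shows both that the iterates converge and that their limit lies outside the set. As a result we need no variational principle, no sum rule, no tuning of a radius and no induction on the constant. The origins of the ingredients are described in Remark~\ref{rem:credit}.

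Except in Section~\ref{sec:complete}, $X$ is a real Banach space. Its dual is $X^*$, and $\ball_a(x)$ is the closed ball with center $x$ and radius $a$. We put $d(x,C)=\inf_{z\in C}\|x-z\|$, which is $\infty$ if $C=\emptyset$ and is $1$-Lipschitz in $x$ otherwise. The class $\Gamma(X)$ consists of the lower semicontinuous convex functions $f:X\to\R\cup\{\infty\}$ that are finite somewhere. If $f(x)$ is finite we set
$$\partial f(x)=\{x^*\in X^*\mid \langle x^*,z-x\rangle\le f(z)-f(x)\text{ for all }z\in X\},$$
and otherwise $\partial f(x)=\emptyset$.

\begin{definition}
Let $F:X\rightrightarrows Y$ be a set-valued mapping into a normed space, let $\by\in F(\bx)$ and let $\kappa>0$. We call $F$ \emph{metrically subregular} at $\bx$ for $\by$ with constant $\kappa$ if
$$d(x,F^{-1}(\by))\le\kappa\, d(\by,F(x))\quad\text{for all $x$ near $\bx$}.$$
If this holds with $\|x-\bx\|$ on the left, we call $F$ \emph{strongly subregular} there with constant $\kappa$.
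\end{definition}

One often writes $F(x)\cap V$ in place of $F(x)$, with $V$ a neighborhood of $\by$. This changes neither the properties nor the constant: if $\ball_b(\by)\subset V$ and $\|x-\bx\|\le\kappa b$, then every $y\notin V$ satisfies $\kappa\|y-\by\|\ge\|x-\bx\|\ge d(x,F^{-1}(\by))$.

The only result that the proof quotes is the geometric Hahn--Banach theorem, see~\cite[Th.~3.4(a)]{R91}.

\begin{theorem}[Separation]\label{th:sep}
Let $A$ and $B$ be disjoint nonempty convex subsets of a real normed space, with $A$ open. Then some continuous linear functional $\ell$ satisfies $\ell(p)<\ell(q)$ for all $p\in A$ and $q\in B$.
\end{theorem}

Section~\ref{sec:main} contains the entire proof. Section~\ref{sec:strong} deals with strong subregularity, and Section~\ref{sec:complete} shows that the one appeal to completeness cannot be avoided.

\section{Characterization of metric subregularity}\label{sec:main}

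The following statement contains~\cite[Th.~2.1]{AG14}, where the range in (ii) is $c<1/(4\kappa)$.

\begin{theorem}\label{th:main}
Let $X$ be a Banach space, $f\in\Gamma(X)$ and $\by^*\in\partial f(\bx)$. Metric subregularity of $\partial f$ at $\bx$ for $\by^*$ is equivalent to the existence of $c>0$ and a neighborhood $U$ of $\bx$ with
\begin{equation}\label{eq:growth}
f(x)\ge f(\bx)+\langle\by^*,x-\bx\rangle+c\,d^2\big(x,(\partial f)^{-1}(\by^*)\big)\quad\text{for all }x\in U.
\end{equation}
More precisely:
\begin{itemize}
\item[\rm(i)] condition~\eqref{eq:growth} implies subregularity with constant $1/c$;
\item[\rm(ii)] subregularity with constant $\kappa$ implies~\eqref{eq:growth} for all $c\le 1/(2\kappa)$, on a common neighborhood.
\end{itemize}
\end{theorem}

\begin{proof}
Put $g:=f-f(\bx)-\langle\by^*,\cdot-\bx\rangle$ and $S:=(\partial f)^{-1}(\by^*)$. By the definition of the subdifferential, $g\ge0$, $\partial g=\partial f-\by^*$ and $S=\{x\mid g(x)=0\}$. Condition~\eqref{eq:growth} reads $g\ge c\,d^2(\cdot,S)$ on $U$.

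Suppose that~\eqref{eq:growth} holds. For $x\in U$, $x^*\in\partial g(x)$ and $z\in S$ we have
$$c\,d^2(x,S)\le g(x)\le\langle x^*,x-z\rangle\le\|x^*\|\,\|x-z\|.$$
Taking the infimum over $z$ gives $d(x,S)\le\|x^*\|/c$, which proves (i).

Conversely, suppose that $d(x,S)\le\kappa\,d(0,\partial g(x))$ on $\ball_a(\bx)$, and set
$$\rho(x):=d\big(x,\,S\cup(X\setminus\ball_a(\bx))\big).$$
Since $\rho\le d(\cdot,S)$ and $\rho$ vanishes outside the ball,
\begin{equation}\label{eq:global}
\rho(x)\le\kappa\|x^*\|\quad\text{for all }x\in X\text{ and }x^*\in\partial g(x).
\end{equation}
Since $\bx\in S$, we have $\rho=d(\cdot,S)$ on $\ball_{a/2}(\bx)$. It therefore suffices to show that $g\ge c\rho^2$ whenever $0<c<1/(2\kappa)$; the endpoint follows by letting $c\uparrow 1/(2\kappa)$.

Assume instead that $g(x_0)<c\rho^2(x_0)$ for some $x_0$. Given $x_n$, let $x_{n+1}$ minimize the nonnegative function
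$$g+2c\rho(x_n)\|\cdot-x_n\|$$
to within $2^{-n}$, taking $x_{n+1}=x_n$ if $x_n$ already does so. In either case this function is no larger at $x_{n+1}$ than at $x_n$. Hence every $g(x_n)$ is finite and
\begin{equation}\label{eq:chain}
g(x_n)-g(x_{n+1})\ \ge\ 2c\rho(x_n)\|x_{n+1}-x_n\|\ \ge\ c\rho^2(x_n)-c\rho^2(x_{n+1}),
\end{equation}
where the second inequality holds because $\rho$ is $1$-Lipschitz and $2r(r-t)\ge r^2-t^2$.

By the outer terms of~\eqref{eq:chain}, $c\rho^2(x_n)-g(x_n)$ never drops below its positive initial value. Since $g\ge0$, this gives $\inf_n\rho(x_n)>0$. Summing the first inequality now yields $\sum_n\|x_{n+1}-x_n\|<\infty$. Thus $x_n$ converges to a point $u$, and $s:=2c\rho(u)>0$. For each $x\in X$, the choice of $x_{n+1}$ ensures that $g(x_{n+1})\le g(x)+2c\rho(x_n)\|x-x_n\|+2^{-n}$. By lower semicontinuity,
\begin{equation}\label{eq:cone}
g(u)\le g(x)+s\|x-u\|\quad\text{for all }x\in X.
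\end{equation}

So $g(u)$ is finite, and the convex sets
$$A:=\{(h,t)\mid t<-s\|h\|\},\qquad B:=\{(k,t)\mid t\ge g(u+k)-g(u)\}$$
are disjoint in $X\times\R$, with $A$ open. Take $\ell$ from Theorem~\ref{th:sep}. As $(0,-1)\in A$ and $(0,0)\in B$, we have $\ell(0,1)>0$, so after scaling $\ell(h,t)=t-\langle u^*,h\rangle$ with $u^*\in X^*$. Then
$$-s\|h\|-\langle u^*,h\rangle\le g(u+k)-g(u)-\langle u^*,k\rangle\quad\text{for all }h,k\in X.$$
Setting $h=0$ gives $u^*\in\partial g(u)$, and setting $k=0$ gives $\|u^*\|\le s$. By~\eqref{eq:global},
$$\rho(u)\le\kappa s=2c\kappa\,\rho(u)<\rho(u).$$
This contradiction proves (ii), with $U=\ball_{a/2}(\bx)$.
\end{proof}

\begin{rem}\label{rem:sharp}~
\begin{enumerate}
\item Neither constant can be improved. For (ii), take $f(x)=x^2/(2\kappa)$ on $\R$, with $\bx=\by^*=0$. For (i), put $t_k=1/k!$ and modify $cx^2$ on $[-1,1]$ by interpolating linearly between the consecutive nodes $\pm t_k$. The resulting convex function satisfies $f(x)\ge cx^2$ and $c(t_k+t_{k+1})\in\partial f(t_k)$. Since $t_{k+1}/t_k\to0$, no constant below $1/c$ is possible.

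\item The function $\rho$ also removes the induction of~\cite{DMN14,DI15} for a reader who takes Ekeland's principle for granted. Let $0<c<1/(2\kappa)$. Since $\rho\le a$, the lower semicontinuous function $\varphi:=g-c\rho^2$ is bounded below. For each $\eps>0$ the principle gives a point $u$ with $\varphi(u)\le\inf\varphi+\eps$ and $\varphi(u)\le\varphi+\eps\|\cdot-u\|$. As $\rho^2(u)-\rho^2(x)\le2\rho(u)\|x-u\|$, inequality~\eqref{eq:cone} holds with $s=2c\rho(u)+\eps$. Separation and~\eqref{eq:global} give $\rho(u)\le\kappa\eps/(1-2c\kappa)$. Letting $\eps\downarrow0$ in $\inf\varphi\ge-c\rho^2(u)-\eps$ yields $\varphi\ge0$.
\end{enumerate}
\end{rem}

\begin{rem}\label{rem:credit}
The proof draws on the following earlier ideas.
\begin{enumerate}
\item The argument for (i) is that of~\cite{AG08,AG14}, written after normalization. Separating an epigraph from a cone is classical; it is the case of the sum rule that~\cite{AG14} needs.

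\item Repeated approximate minimization with a telescoping sum is the usual way to prove Ekeland's principle, see~\cite{E79}. With a constant weight, our iteration and the separation step would just reprove a form of the Br{\o}ndsted--Rockafellar theorem~\cite{BR65}, and the estimates of~\cite{AG14} would still have to follow. The weight $2c\rho(x_n)$ makes those estimates unnecessary and doubles the constant. In Hilbert spaces, Jin~\cite{J23} uses ordinary proximal iterations to derive growth from the Kurdyka--\L ojasiewicz inequality.

\item The difference $g-c\,d^2(\cdot,S)$ is used in~\cite{DMN14,DI15}, and the distance to the complement of a neighborhood is a familiar quantity in local regularity theory~\cite{I15}. Once~\eqref{eq:global} is available, the bound $g\ge\rho^2/(2\kappa)$ could also be deduced from the comparison principle for global slopes of Thibault and Zagrodny~\cite{TZ23}. That principle is more general and takes considerably longer to prove, see~\cite[Th.~1]{IZ23}. Descending along one function while keeping a difference of two functions monotone is an idea from that subject~\cite{DS21,IZ23}, and the second item of Remark~\ref{rem:sharp} is close to~\cite[Prop.~3]{IZ23}.
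\end{enumerate}
\end{rem}

\section{Characterization of strong metric subregularity}\label{sec:strong}

The companion result~\cite[Th.~3.1]{AG14} follows at once, again with the optimal constant.

\begin{theorem}
Let $X$ be a Banach space, $f\in\Gamma(X)$ and $\by^*\in\partial f(\bx)$. Strong subregularity of $\partial f$ at $\bx$ for $\by^*$ is equivalent to the existence of $c>0$ and a neighborhood $U$ of $\bx$ with
\begin{equation}\label{eq:strong}
f(x)\ge f(\bx)+\langle\by^*,x-\bx\rangle+c\|x-\bx\|^2\quad\text{for all }x\in U.
\end{equation}
Condition~\eqref{eq:strong} gives strong subregularity with constant $1/c$, and strong subregularity with constant $\kappa$ gives~\eqref{eq:strong} with $c=1/(2\kappa)$.
\end{theorem}

\begin{proof}
Let $g$ and $S$ be as in the proof of Theorem~\ref{th:main}. At every $x\in S$ we have $g(x)=0$ and $0\in\partial g(x)$, so either condition makes $\bx$ an isolated point of $S$. Being convex, $S$ then equals $\{\bx\}$. Thus $d(x,S)=\|x-\bx\|$ for all $x$, and Theorem~\ref{th:main} applies.
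\end{proof}

\section{Characterization of completeness}\label{sec:complete}

Completeness entered the proof of Theorem~\ref{th:main} only to provide the limit $u$. One might hope to drop the sequence altogether and argue by separation alone. Such an argument would work in every normed space, and our last result rules this out.

\begin{corollary}
A real normed space $X$ is complete if and only if, for every $f\in\Gamma(X)$ and every $\by^*\in\partial f(\bx)$, metric subregularity of $\partial f$ at $\bx$ for $\by^*$ implies~\eqref{eq:growth} for some $c>0$ and some neighborhood $U$ of $\bx$.
\end{corollary}

\begin{proof}
If $X$ is complete, apply Theorem~\ref{th:main}. Otherwise, pick a point $z\notin X$ in the completion of $X$, and define $f(x):=\inf_{t\in\R}\|x-tz\|$ for $x\in X$. This function is convex and continuous. It vanishes only at $0$, because $X\cap\R z=\{0\}$. Hence $(\partial f)^{-1}(0)=\{0\}$.

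Let $x\ne0$ and $x^*\in\partial f(x)$. Then $f(x)-f(v)\le\|x^*\|\|x-v\|$ for all $v\in X$. Letting $v\to tz$ and then taking the infimum over $t$, we get $f(x)\le\|x^*\|f(x)$, so $\|x^*\|\ge1$. Therefore $\|x\|\le d(0,\partial f(x))$ on the unit ball, and $\partial f$ is metrically subregular at $0$ for $0$.

On the other hand, fix any $t>0$ and let $v\in X$ tend to $tz$. Then $f(v)\to0$, while $\|v\|\to t\|z\|>0$. Since $t$ can be arbitrarily small, \eqref{eq:growth} fails on every neighborhood of $0$, for every $c>0$.
\end{proof}

\end{document}
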